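# Minimax Specification Testing with Machine Learning Generated Conditioning Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional moment restriction may involve a latent variable that is predicted by a machine learning first stage, in the residual, in the conditioning set, or in both. We determine the smallest violation of such a restriction that any test can detect when only the root mean squared error of the first stage is known. The rate is exact up to constants, including its logarithmic factor, at every first-stage accuracy. Generating a conditioning variable makes the testing problem ill-posed of degree one. First-stage accuracy $N^{-1/4}$, the threshold for root-$N$ estimation, is then not enough to attain even the ill-posed rate. At that accuracy, no pairwise criterion separates the hypotheses in expectation at the optimal rate, whatever its kernel and whether or not it is orthogonalized. We attain the rate with a multiscale statistic that estimates cosines of localized orthogonal moments without bias. We also obtain the exact rates under uniform first-stage accuracy and for testing whether the first-stage regressors can replace the generated variable.

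**Keywords:** Conditional Moment Restrictions, Generated Regressor, Specification Testing, Minimax Separation Rate, Double/Debiased Machine Learning

**JEL classification:** C12, C14, C52

## 1 Introduction

Consider the conditional moment restriction (CMR)
$$
\mathbb E[\rho(W,\eta(S))\mid Z]=0,\qquad \eta(S)=\mathbb E[T\mid S], \tag{1.1}
$$
where $Z$ is either an observed vector $X$ or the pair $(X,\eta(S))$. Proxy-variable models of production are a leading case. The function $\eta$ is unknown and is fitted in a first stage. We suppress the structural parameter until Remark 1.

Yang and Kimoto (2026), building on Escanciano and Terschuur (2026), estimate such models by double/debiased machine learning (DDML; Chernozhukov et al., 2018). They orthogonalize the score of a pairwise kernel criterion and obtain root-$N$ inference when the first-stage errors are $o(N^{-1/4})$. Two specification questions remain. (1) The CMR with $Z=(X,\eta(S))$ is maintained rather than tested. (2) The stronger CMR with $Z=S$ is assessed by a Hausman contrast, whose consistency requires that the two estimators have different limits.

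We characterize how well either restriction can be tested. The researcher has first-stage fits with root mean squared error at most $a$ and knows nothing else about the nuisance functions. Alternatives have Hölder smoothness $\beta$ in the $p$ conditioning variables. Theorem 1 gives the minimax separation rate for every $\beta>p/4$ and every sequence $a\to0$, together with a test that attains it. Theorem 2 does the same under the uniform accuracy assumed by Yang and Kimoto. Proposition 1 shows why criteria built from pairs of observations fall short.

Without a first stage, the separation rate is $N^{-2\beta/(4\beta+p)}$ (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). Escanciano (2026) develops orthogonalized kernel specification tests under product-rate conditions. For estimating a regression on a generated covariate, Mammen, Rothe and Schienle (2012) analyze plug-in smoothers. Wu et al. (2026) analyze debiased smoothers, show that the kernel derivative inflates their variance, and leave lower bounds open. Our localized moments are of the type they use. To our knowledge, no minimax theory for testing (1.1) was available.

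We borrow several ideas. The model in which only the accuracy of the learners is known is due to Balakrishnan, Kennedy and Wasserman (2023). Our intermediate regime parallels the one in tolerant testing (Canonne et al., 2022; Kania et al., 2025). The moment-matching priors follow Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Cosine statistics appear in Jin (2008) and Carpentier and Verzelen (2019), and the unbiased product estimator of an exponential appears in Beskos et al. (2006). Our covering bound resembles the weak-type estimates of Cohen et al. (2003). The main new steps are an exact construction of first-stage errors that imitate a violation of the CMR, and a single statistic that withstands them at all scales.

Section 2 gives an example and Section 3 the framework. Section 4 constructs the test and states its optimality. Section 5 treats the conditioning set, uniform accuracy, and pairwise criteria. Section 6 concludes. All proofs are in the appendix.

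## 2 Motivating Example

Let the fitted index $\widehat\eta(S)$ be uniform on $[0,1]$. Let the residual be an independent fair sign $J$, which is one of the first-stage regressors. The CMR given $\eta(S)$ then says that the true index has the same distribution in the two groups $J=\pm1$.

**A violation.** On an interval of length $h$, displace the true index in the group $J=1$ by a smooth amount of order $hx$. Its density in that group changes by order $x$, so the CMR fails by order $x$. The mean of $T$ changes only by order $hx$. Fine violations are therefore harder to see than they would be with an observed index.

**A decoy.** Now relocate a fraction of order $|x|$ of the units within the interval, without changing their mean index. This can restore the CMR exactly. If the relocated units are finely interspersed in the space of $S$, the data cannot reveal the change. It adds order $h^2|x|$ to the mean squared first-stage error on the interval. A learner with a small overall error can thus produce a few large decoys, and an optimal test must distinguish these from many small violations.

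Table 1 shows the resulting rates for a twice differentiable conditional moment.

**Table 1.** Separation rate with one generated conditioning variable and $\beta=2$. Here $\ell=\log(e+aN^{17/52})$.

| First-stage error $a$ | Smallest detectable violation |
|---|---|
| below $N^{-2/3}$ | $N^{-4/9}$ |
| $N^{-2/3}$ to $N^{-6/13}$ | $a^{2/3}$ |
| $N^{-6/13}$ to $N^{-17/52}$ | $N^{-4/13}$ |
| $N^{-17/52}$ to $(N\log N)^{-2/7}$ | $(a^2/\sqrt{N\ell})^{4/15}$ |
| above $(N\log N)^{-2/7}$ | $a$ |

## 3 Econometric framework

### Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|$ for the Lebesgue $L^2$ norm on $[0,1]^p$. For a multi-index, $|k|$ is the sum of its entries. The ball $\mathcal H(\beta,L)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, with the highest ones Hölder of exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$, $L$ and the dimensions.

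### 3.1 Data, conditional moments, and learners

We observe $N$ i.i.d. copies of $W\sim P$. The vector $W$ includes $S$ and $T\in\mathbb R^{d_V}$, and $X$ is a subvector of $S$, possibly empty or all of $S$. An indicator $\kappa$ records whether the conditioning set is generated:
$$
Z=X\quad(\kappa=0),\qquad Z=(X,\eta(S))\quad(\kappa=1),\qquad p=\dim Z\ge1 .
$$
For a known scalar residual $\rho$, define
$$
g(z)=\mathbb E[\rho(W,\eta(S))\mid Z=z],\quad m(S)=\mathbb E[\rho(W,\eta(S))\mid S],\quad r(S)=\mathbb E[\nabla_v\rho(W,\eta(S))\mid S].
$$
The learners $\widehat\eta,\widehat m,\widehat r$ come from an independent sample, and we treat them as fixed. Let $\widehat Z$ be $Z$ with $\widehat\eta$ in place of $\eta$, and put
$$
\Delta=\widehat\eta-\eta,\qquad \mathcal E=|\Delta|+|\widehat r-r|+\kappa|\widehat m-m| .
$$

### 3.2 Assumptions

Fix $\beta>p/4$ and $L\ge4d_V+10$.

**Assumption 1 (Moments).** The function $\eta$ takes values in $\mathcal V=[-1,1]^{d_V}$. The residual is twice continuously differentiable in $v\in\mathcal V$. With $\bar\rho=\sup_{v\in\mathcal V}(|\rho|+|\nabla_v\rho|+|\nabla_v^2\rho|)$, we have $\mathbb E[|T|^2+\bar\rho^2\mid S]\le L$.

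**Assumption 2 (Conditioning variable).** The vector $Z$ is supported on $[0,1]^p$ with density between $1/L$ and $L$, and $g\in\mathcal H(\beta,L)$.

**Assumption 3 (First stage).** The learner $\widehat\eta$ takes values in $\mathcal V$, $|\widehat m|$ and $|\widehat r|$ are at most $L$, and $\|\mathcal E\|_2\le a$.

No smoothness is imposed on $\eta$, $m$, $r$ or the learners. In particular, $\widehat Z$ may have atoms, as it does with regression trees.

### 3.3 The testing problem

Given the residual and the learners, let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. The minimax testing risk is
$$
R_N(\epsilon)=\inf_\Phi\Big\{\sup_{P\in\mathcal P:\,g=0}\mathbb E_P\Phi+\sup_{P\in\mathcal P:\,\|g\|\ge\epsilon}\mathbb E_P(1-\Phi)\Big\},
$$
where the infimum is over all tests, possibly randomized.

## 4 DDML test and its large-sample properties

### 4.1 The separation rate

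Let
$$
a_*=N^{-\frac14-\frac{\kappa}{4\beta+4\kappa+p}},\qquad \ell=\log(e+a/a_*),
$$
and define
$$
\epsilon_0=N^{-\frac{2\beta}{4\beta+p}},\qquad
\epsilon_1=N^{-\frac{2\beta}{4\beta+4\kappa+p}},\qquad
\epsilon_2=\Big(\frac{a^2}{\sqrt{N\ell}}\Big)^{\frac{2\beta}{4\beta+6\kappa+p}},
$$
$$
\epsilon_3=a^{\frac{2\beta}{\beta+2\kappa}},\qquad
\epsilon_4=a^{\frac{2\beta+p}{\beta+2\kappa+p}} .
$$
The separation rate will be
$$
\epsilon_N=\min\big\{\epsilon_0+a^{\frac{\beta}{\beta+\kappa}},\ \ \epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4\big\}. \tag{4.1}
$$

The first entry is attained by a plug-in test, and the second by a debiased test. For $\kappa=1$, $\epsilon_1$ is the testing rate of an inverse problem of degree one (compare Ingster, Sapatinas and Suslina, 2012). The term $\epsilon_2$ comes from decoys hidden in sampling noise. The terms $\epsilon_3$ and $\epsilon_4$ come from decoys that imitate a violation exactly, either everywhere or in one small region.

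### 4.2 Construction of localized orthogonal moments

For a dyadic cube $Q\subset[0,1]^p$ with side $h$ and center $z_Q$, let $Q^*$ be the concentric cube with side $3h$. Fix a smooth $K\ge0$ that equals one on $[-\frac12,\frac12]^p$ and has compact support in $(-\frac32,\frac32)^p$. For $|k|<\beta$, put
$$
\varphi_{Q,k}(z)=K(u)u^k,\qquad u=(z-z_Q)/h .
$$
The orthogonal moment for this instrument is
$$
\psi_{Q,k}(W)=h^{-p}\Big[\varphi_{Q,k}(\widehat Z)\rho(W,\widehat\eta)+\big\{\varphi_{Q,k}(\widehat Z)\,\widehat r+\kappa\,\widehat m\,\nabla_v\varphi_{Q,k}(\widehat Z)\big\}^{\!\top}(T-\widehat\eta)\Big]. \tag{4.2}
$$

Assumption 3 controls the sum of the absolute biases of these moments, but a few large biases can dominate their sum of squares. We therefore replace the square by the bounded function
$$
q_\omega(x)=\frac{2(1-\cos\omega x)}{\omega^2},\qquad\text{with }q_0(x)=x^2 .
$$

### 4.3 The test and its optimality

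**Definition 1 (Multiscale DDML test).** Fix $\epsilon\in(0,1)$ and a sufficiently large constant $C_0$ depending only on $\beta$, $L$ and the dimensions.

1. Let $h_-$ and $h_+$ be the smallest powers of two with $h_-^\beta\ge\epsilon$ and $h_+^{\beta+p/2}\ge\epsilon$. Use all dyadic cubes with sides in $[h_-,h_+]$.
2. Retain $Q$ if the frequency of $\{\widehat Z\in Q^*\}$ in the first half of the sample is at most $4\cdot5^pLh^p$. Otherwise discard it.
3. Let $n=N/4$ and draw $N'\sim\text{Poisson}(n)$. Take $N'$ observations from the second half, accepting the null if there are too few. Compute
$$
H_{Q,k}(\omega)=\frac2{\omega^2}\Big[1-\operatorname{Re}\prod_{i\le N'}\Big(1+\frac{\mathrm i\,\omega\,\psi_{Q,k}(W_i)}{n}\Big)\Big],\qquad
\mathcal T_h(\omega)=h^p\sum_{Q,k}H_{Q,k}(\omega).
$$
The sum is over retained cubes of side $h$. At $\omega=0$, use the limit $H_{Q,k}(0)=n^{-2}\sum_{i\ne j}\psi_{Q,k}(W_i)\psi_{Q,k}(W_j)$.
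4. Put $\sigma_h^2=C_0/(Nh^{p+2\kappa})$. Set $\omega_{h_+}=0$ and $\omega_h=\min\{1/(C_0h^\beta),\sqrt\ell/\sigma_h\}$ for $h<h_+$. Reject when
$$
\mathcal T=\sum_h\mathcal T_h(\omega_h)>\epsilon^2/10 .
$$

Under Poisson sampling, $H_{Q,k}(\omega)$ is exactly unbiased for $q_\omega(\mathbb E\psi_{Q,k})$. No variance estimate or Gaussian approximation is needed.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $a=a_N\to0$. There is a constant $C$, depending only on $\alpha,\beta,L$ and the dimensions, such that the following hold for all large $N$.*

*(i) For every residual and all learners, $R_N(C\epsilon_N)\le\alpha$. The test achieving this rejects with probability at most $\alpha/2$ under every $P\in\mathcal P$ with $\|g\|\le\epsilon_N/\log(1/\epsilon_N)$.*

*(ii) There are a residual and learners, with $\dim S=p+\kappa$, for which $R_N(\epsilon_N/C)\ge1-\alpha$.*

**Proof of Theorem 1:** See Appendices A.1 and A.2.

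For $\kappa=1$, the residual in part (ii) does not involve $\eta$, and $m$ and $r$ are known exactly. All of the loss relative to $\epsilon_0$ then comes from generating the conditioning variable. Moreover $a_*$ is polynomially smaller than $N^{-1/4}$, so at $a=N^{-1/4}$ the rate is polynomially slower than $\epsilon_1$.

**Remark 1 (Unknown parameters).** Let $\rho(W,\theta,v)$ be Lipschitz in $\theta$, with a Lipschitz constant whose conditional mean given $S$ is bounded. Estimate $\theta$ on the training sample and apply the test to $\rho(\cdot,\widehat\theta,\cdot)$, with Assumptions 1–3 imposed on that residual. Under the null, $\|g\|=O(|\widehat\theta-\theta_0|)$. Since $\epsilon_N\ge\max(\epsilon_0,\epsilon_4)$, part (i) preserves the asymptotic level whenever $|\widehat\theta-\theta_0|=O_P(N^{-1/2}+a^2)$. Power holds when the violation is at least $C\epsilon_N$ at every $\theta$.

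## 5 Testing the conditioning set, uniform accuracy, and pairwise criteria

### 5.1 Testing the conditioning set

Let $X_2$ be a subvector of $S$ that omits its last coordinate. Maintain $\mathbb E[\rho\mid X_2,\eta(S)]=0$, and ask whether $\mathbb E[\rho\mid S]=0$. This is the case $\kappa=0$ and $X=S$, with $\mathcal P$ restricted by the maintained CMR.

**Corollary 1.** *For this problem, Theorem 1 holds with*
$$
\epsilon_N\asymp N^{-\frac{2\beta}{4\beta+p}}+\Big(\frac{a^2}{\sqrt{N\log(e+aN^{1/4})}}\Big)^{\frac{2\beta}{4\beta+p}}+a^{\frac{2\beta+p}{\beta+p}} .
$$
*The condition $a=O(N^{-1/4})$ is necessary for the classical rate $\epsilon_0$. It is sufficient if and only if $\beta\le p/2$.*

**Proof of Corollary 1:** See Appendix A.3.

The lower bound uses the residual $Y-R\,\eta(S)$ with an observed regressor $R$. It is a worst-case statement over residuals. For $Y-\eta(S)$, for instance, one can substitute $T$ for $\eta(S)$ and avoid the first stage.

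### 5.2 Uniform first-stage accuracy

**Theorem 2.** *Replace $\|\mathcal E\|_2\le a$ in Assumption 3 by $\|\mathcal E\|_q\le a$ for some $q\in[4,\infty]$. Then Theorem 1 holds with $\epsilon_N$ replaced by*
$$
\min\big\{\epsilon_0+a^{\frac\beta{\beta+\kappa}},\ \epsilon_1+\epsilon_3\big\},
$$
*and a pairwise statistic $\mathcal T_h(0)$ at a single scale attains this rate.*

**Proof of Theorem 2:** See Appendix A.4.

With $\kappa=1$ and $p<4$, even uniform accuracy $N^{-1/4}$ does not deliver $\epsilon_1$.

### 5.3 Pairwise criteria

A feasible kernel criterion, orthogonalized or not, estimates $\mathbb E\,F(W_1,W_2)$ for some function $F$. The function may depend on $N$, the learners and any bandwidths. Under mean square accuracy, such criteria lose information that the test of Definition 1 uses.

**Proposition 1.** *Let*
$$
\epsilon_{\rm pair}=a^{2\beta/\{\beta+2\kappa+\min(\beta,\,p/2)\}} .
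$$
*For the residual and learners of Theorem 1(ii), there is $c>0$ such that, for all small $a$ and every bounded measurable $F$,*
$$
\sup_{P\in\mathcal P:\,g=0}\mathbb E_PF(W_1,W_2)\ \ge\ \inf_{P\in\mathcal P:\,\|g\|\ge c\,\epsilon_{\rm pair}}\mathbb E_PF(W_1,W_2).
$$

**Proof of Proposition 1:** See Appendix A.5.

At $a=N^{-1/4}$, comparison of exponents shows that $\epsilon_{\rm pair}$ is polynomially larger than $\epsilon_N$ for both values of $\kappa$ and all $\beta>p/4$. In the setting of Table 1, the two rates are $N^{-2/9}$ and $N^{-1/4}$.

## 6 Conclusion

We have found the exact rate at which a CMR can be tested after a machine learning first stage, with observed or generated conditioning variables. The accuracy needed for optimal testing differs from the accuracy needed for root-$N$ estimation, and it depends on the norm in which the learner is accurate.

The results assume $\beta>p/4$, a common accuracy bound for the learners, and observed conditioning variables that belong to the first-stage regressors. The last condition excludes control-function models that condition on $T$ itself. The test uses $a$, $\beta$ and $L$, and its constants are conservative. We do not address adaptation or finite-sample calibration.

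## A Proofs of the main results

Write $h_j=\epsilon_j^{1/\beta}$ for $j=0,1,2,3$ and $h_4=\epsilon_4^{1/(\beta+p/2)}$. Then
$$
h_1^{2\beta+2\kappa+p/2}=\frac1N,\qquad h_2^{2\beta+3\kappa+p/2}=\frac{a^2}{\sqrt{N\ell}},\qquad h_3^{\beta+2\kappa}=h_4^{\beta+2\kappa+p}=a^2, \tag{A.1}
$$
$$
(h_2/h_1)^{2\beta+3\kappa+p/2}=(a/a_*)^2/\sqrt\ell . \tag{A.2}
$$
Since $\beta>p/4$, we have $Nh_1^p\ge Nh_0^p\ge N^c$ for some $c>0$.

In sums over cubes, $h$ is the side of $Q$. Define
$$
\gamma_{Q,k}=h^{-p}\mathbb E[\varphi_{Q,k}(Z)g(Z)],\qquad b_{Q,k}=\mathbb E\psi_{Q,k}-\gamma_{Q,k},\qquad G_Q=\sup_{Q^*\cap[0,1]^p}|g|,
$$
$$
\nu(B)=\mathbb E\big[\mathcal E^2(\mathbf 1\{Z\in B\}+\mathbf 1\{\widehat Z\in B\})\big],\qquad \bar b_Q=\nu(Q^*)/h^{p+2\kappa}.
$$
The total mass of $\nu$ is at most $2a^2$.

The arguments rest on six lemmas, proved in Appendices A.6–A.11. The first three serve the upper bounds.

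**Lemma A.1.** *Suppose $h_-\ge h_0$.*

*(i) $|b_{Q,k}|\lesssim\bar b_Q$.*

*(ii) With probability tending to one uniformly over $\mathcal P$, the following hold. Every retained cube has $P(\widehat Z\in Q^*)\lesssim h^p$ and $\mathbb E\psi_{Q,k}^2/n\le\sigma_h^2$. If $\kappa=0$, no cube is discarded. If $\kappa=1$, every discarded cube has $P(\widehat Z\in Q^*,|\Delta|>h)\ge h^p$, and hence $\bar b_Q\ge1$.*

*(iii) $G_Q/C-Ch^\beta\le\max_k|\gamma_{Q,k}|\le CG_Q$. At each scale, $h^p\sum_{Q,k}\gamma_{Q,k}^2\lesssim\|g\|^2$.*

**Lemma A.2.** *Form $H(\omega)$ as in Definition 1 from a Poisson$(n)$ number of i.i.d. observations and a square-integrable $\psi$. Let $x=\mathbb E\psi$ and $\sigma^2=\mathbb E\psi^2/n$. Then*
$$
\mathbb EH(\omega)=q_\omega(x),\qquad \operatorname{Var}H(\omega)\le2\sigma^4e^{\omega^2\sigma^2}+4\sigma^2q_\omega(x).
$$

**Lemma A.3.** *Summing over all dyadic cubes with sides in $[h_-,h_+]$,*
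$$
\sum_Qh^p\min(\bar b_Q^2,h^{2\beta})\lesssim a^2\max(h_-^{\beta-2\kappa},h_+^{\beta-2\kappa}).
$$

For the lower bounds, let $1/h$ be an integer and divide $[0,1]^p$ into $D=h^{-p}$ cubes. We use families
$$
\frac{dP_x}{dP_0}=1+\sum_Qx_Q\mathbf 1\{\widehat Z\in Q\}\,s(W), \tag{A.3}
$$
where $\widehat Z$ is uniform under $P_0$, $\mathbb E_0[s\mid\widehat Z]=0$, and $|s|\le\tau$. A *configuration* assigns to each cube a number $x_Q$ and a label, *signal* or *decoy*. The law $P_x$ does not depend on the labels.

**Lemma A.4.** *For each $\kappa$ there are a residual, learners, a constant $x_0>0$, and families (A.3) with $\tau\asymp h^\kappa$, with the following property. For every $N$ and every configuration with $\max|x_Q|\le x_0$, the law $P_x^{\otimes N}$ is a total variation limit of finite mixtures of laws $P^{\otimes N}$. Each such $P$ satisfies Assumption 1, the density bounds of Assumption 2, and:*

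*(i) $g=0$ on decoy cubes, and $\|g\|^2\asymp h^p\sum_{\rm signal}x_Q^2$;*

*(ii) $g\in\mathcal H(\beta,L)$ if $|x_Q|\le x_0h^\beta$ on all signal cubes;*

*(iii) $\|\mathcal E\|_2^2\lesssim h^{p+2\kappa}\big(\sum_{\rm decoy}|x_Q|+\kappa\sum_{\rm signal}x_Q^2\big)$.*

**Lemma A.5.** *In (A.3), draw the $x_Q$ i.i.d. from $\Pi_0$ or from $\Pi_1$, where $\Pi_0(\{0\})\ge1/2$. With $\lambda=Nh^p\tau^2$, the two mixtures of $P_x^{\otimes N}$ satisfy*
$$
\mathrm{TV}^2\le2D\sum_{k\ge1}\frac{\lambda^k}{k!}\Big(\int x^k\,d(\Pi_1-\Pi_0)\Big)^2 .
$$

**Lemma A.6.** *Let $k_*\ge2$ be an integer and $0<A\le M/(4k_*)$. There is a signed measure $\varsigma$ on $[-M,M]$ with total variation at most $1/2$ such that*
$$
\int|x|\,d|\varsigma|\le\frac{2A^2k_*}M,\qquad \int x^k\,d\varsigma=\frac{A^k+(-A)^k}2\quad(1\le k\le k_*).
$$

### A.1 Proof of Theorem 1(i)

We give one test for each entry in (4.1) and use the test whose entry is smaller. The probability that $N'$ exceeds the available sample tends to zero, so we may analyze an unrestricted Poisson sample. We condition on the first half of the data and work on the event of Lemma A.1(ii).

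In Steps 1–4, take $\epsilon=\Gamma(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4)$ for a large constant $\Gamma$. Implicit constants do not depend on $\Gamma$. Then
$$
h_-\ge\Gamma^{1/\beta}\max(h_1,h_2,h_3),\qquad h_+\ge\Gamma^{1/(\beta+p/2)}h_4,\qquad h_-^{2\beta}\asymp h_+^{2\beta+p}\asymp\epsilon^2 .
$$
Because $q_\omega(x)=4\omega^{-2}\sin^2(\omega x/2)$ and $|\sin|$ is subadditive,
$$
\tfrac12q_\omega(\gamma)-q_\omega(b)\le q_\omega(\gamma+b)\le2q_\omega(\gamma)+2q_\omega(b),\qquad q_\omega(x)\le\min(x^2,4\omega^{-2}). \tag{A.4}
$$
Also, $q_\omega(x)\ge x^2/2$ when $|\omega x|\le1$.

**Step 1.** We bound the total effect of the first stage. Summing over all cubes, retained or not, we claim that
$$
B:=\sum_Qh^p\min(\bar b_Q^2,\omega_h^{-2})\lesssim\epsilon^2/\Gamma . \tag{A.5}
$$
At the top scale, $\bar b_Q/h_+^\beta\le2(h_4/h_+)^{\beta+2\kappa+p}\le1$ for $\Gamma\ge2$. Hence at every scale
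$$
\min(\bar b_Q^2,\omega_h^{-2})\lesssim\min(\bar b_Q^2,h^{2\beta})+\bar b_Q\,\sigma_h/\sqrt\ell .
$$
At a fixed scale the cubes $Q^*$ have bounded overlap, so $h^p\sum_Q\bar b_Q\lesssim a^2h^{-2\kappa}$. Lemma A.3, a geometric sum over scales, and (A.1) give
$$
B\lesssim h_-^{2\beta}\Big(\frac{h_3}{h_-}\Big)^{\beta+2\kappa}+h_+^{2\beta+p}\Big(\frac{h_4}{h_+}\Big)^{\beta+2\kappa+p}+h_-^{2\beta}\Big(\frac{h_2}{h_-}\Big)^{2\beta+3\kappa+p/2}.
$$
This proves (A.5).

**Step 2.** We bound the variance. Statistics from cubes with disjoint $Q^*$ depend on disjoint parts of a Poisson process, so they are independent. Lemma A.2 and $\omega_h^2\sigma_h^2\le\ell$ therefore give
$$
\operatorname{Var}\mathcal T_h\lesssim h^p\sigma_h^4e^{\ell}+h^p\sigma_h^2\,\mathbb E\mathcal T_h .
$$
Put $U=e^{\ell/2}\sum_hh^{p/2}\sigma_h^2$. The Minkowski and Cauchy–Schwarz inequalities yield
$$
\operatorname{sd}(\mathcal T)\lesssim U+\sqrt{U\,\mathbb E\mathcal T}. \tag{A.6}
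$$
By (A.1), $U\lesssim e^{\ell/2}h_-^{2\beta}(h_1/h_-)^{2\beta+2\kappa+p/2}$. By (A.2),
$$
\Big(\frac{\max(h_1,h_2)}{h_1}\Big)^{2\beta+2\kappa+p/2}\ge\max\Big\{1,\frac{(a/a_*)^2}{\sqrt\ell}\Big\}^{2/3}\gtrsim(e+a/a_*)^{1/2}=e^{\ell/2}.
$$
Thus $U\lesssim\epsilon^2/\Gamma^2$.

**Step 3.** We control the level. There are $O(\log(1/\epsilon))$ scales. Lemma A.1, (A.4) and (A.5) give
$$
\mathbb E\mathcal T\lesssim\epsilon^2/\Gamma+\log(1/\epsilon)\|g\|^2 .
$$
If $\|g\|\le\epsilon_N/\log(1/\epsilon_N)$, then $\mathbb E\mathcal T\le\epsilon^2/20$ for large $\Gamma$ and $N$. By (A.6) and Chebyshev's inequality, the rejection probability is $O(\Gamma^{-2})$.

**Step 4.** We establish power. By Lemma A.1(iii), there is $C_1$ such that $G_Q>C_1h^\beta$ implies $\max_k|\gamma_{Q,k}|\ge h^\beta$. Call a cube with $G_Q>C_1h^\beta$ active. Let $\mathcal M$ be the set of active cubes, with sides in $[h_-,h_+]$, that are maximal under inclusion.

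If $Q\in\mathcal M$ is below the top scale, its parent is inactive and the enlarged parent contains $Q^*$. So $G_Q\le2^\beta C_1h^\beta$. For $C_0$ large, this gives $|\gamma_{Q,k}|\le C_0h^\beta\le1/\omega_h$. At the top scale, $\omega_h=0$. In either case,
$$
\sum_kq_{\omega_h}(\gamma_{Q,k})\ge h^{2\beta}/2\qquad(Q\in\mathcal M).
$$

Next, $\sum_{\mathcal M}h^{2\beta+p}\ge\epsilon^2$ whenever $\|g\|\ge C_2\epsilon$ for a large constant $C_2$. This is immediate if $\mathcal M$ contains a top cube. Otherwise $|g|\lesssim h^\beta$ on each $Q\in\mathcal M$ and $|g|\le C_1h_-^\beta$ elsewhere, so it follows from
$$
\|g\|^2\lesssim\epsilon^2+\sum_{\mathcal M}h^{2\beta+p}.
$$

A discarded cube has $h^{2\beta}\le\min(\bar b_Q^2,\omega_h^{-2})$, so discarded cubes contribute at most $B$ to this sum. By (A.4) and (A.5),
$$
\mathbb E\mathcal T\ge(\epsilon^2-B)/4-CB\ge\epsilon^2/5
$$
for large $\Gamma$. By (A.6), the acceptance probability is $O(\Gamma^{-2})$. Choosing $\Gamma$ large makes both error probabilities at most $\alpha/2$ for large $N$.

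**Step 5.** We construct the plug-in test. Take $\epsilon=\Gamma(\epsilon_0+a^{\beta/(\beta+\kappa)})$ and $h=h_-$. Omit the correction term in (4.2), and reject when $\mathcal T_h(0)>\epsilon^2/10$.

On retained cubes, now $\mathbb E\psi_{Q,k}^2/n\lesssim1/(Nh^p)$. So (A.6) holds for $\mathcal T_h(0)$ with $U=1/(Nh^{p/2})\lesssim\epsilon^2/\Gamma^2$. A first-order Taylor bound gives
$$
|b_{Q,k}|\lesssim h^{-p-\kappa}\,\mathbb E\big[|\Delta|\,\mathbf 1\{Z\in Q^*\text{ or }\widehat Z\in Q^*\}\big].
$$
On retained cubes the event in the indicator has probability $O(h^p)$. Apply Cauchy–Schwarz to retained cubes, and Lemma A.1(ii) with Markov's inequality to discarded cubes. With $\zeta=a/h^\kappa\le\epsilon/\Gamma$, we obtain
$$
h^p\sum_{\text{retained }Q,\,k}b_{Q,k}^2+h^p\,\#\{\text{discarded }Q\}\lesssim\zeta^2 . \tag{A.7}
$$
Since $|g|\le L$, discarded cubes carry $O(\zeta^2)$ of $\|g\|^2$. Lemma A.1(iii) then yields
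$$
\|g\|^2/C-C(\zeta^2+h^{2\beta})\le\mathbb E\mathcal T_h(0)\le C(\|g\|^2+\zeta^2).
$$
Chebyshev's inequality gives level and power as in Steps 3 and 4. ∎

### A.2 Proof of Theorem 1(ii)

Use the residual and learners of Lemma A.4. Let $\delta>0$ be small and set $A=\delta h^\beta$. Each bandwidth below is rounded down to the reciprocal of an integer.

Call a configuration admissible if its associated laws belong to $\mathcal P$. By Lemma A.4, the rejection probability of any test under $P_x$ is a limit of averages of its rejection probabilities under those laws. It therefore suffices to find two priors on configurations with two properties. First, with probability near one, they give admissible configurations with $g=0$ and with $\|g\|$ of the required order, respectively. Second, their mixtures of $P_x^{\otimes N}$ are close in total variation.

**Step 1: the terms $\epsilon_3$ and $\epsilon_4$.** Take $h=h_3$ and $x_Q=A$ on every cube. Label all cubes as decoys under the null and as signals under the alternative. The two laws $P_x$ coincide, $\|\mathcal E\|_2^2\lesssim h^{2\kappa}A\lesssim\delta a^2$, and the alternative has $\|g\|\asymp\delta\epsilon_3$.

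Next take $h=h_4$, put $x_Q=A$ on one cube and zero elsewhere, and change the label of that cube. Now $\|\mathcal E\|_2^2\lesssim h^{p+2\kappa}A\lesssim\delta a^2$, and the alternative has $\|g\|\asymp Ah^{p/2}\asymp\delta\epsilon_4$.

**Step 2: the terms $\epsilon_0$ and $\min(\epsilon_1,a^{\beta/(\beta+\kappa)})$.** Compare $x=0$ with independent signals $x_Q=\pm A$. When $\lambda A^2\le1$, Lemma A.5 gives
$$
\mathrm{TV}^2\le2D\{\cosh(\lambda A^2)-1\}\lesssim\delta^4N^2h^{4\beta+p}\tau^4 .
$$
For $\kappa=0$, take $h=h_0=h_1$. Signals have no first-stage error, and the bound is $O(\delta^4)$.

For $\kappa=1$ and $a>0$, take $h=\min(h_1,a^{1/(\beta+1)})$. The bound is again $O(\delta^4)$, and $\|\mathcal E\|_2\lesssim hA\le\delta a$.

To obtain $\epsilon_0$ for $\kappa=1$, use the notation of Appendix A.9. Keep $\eta=\widehat\eta$ and take $s=J\chi$ in (A.3). Then $g=x_Q\chi$ on $Q$, $\mathcal E=0$, and $\tau\asymp1$, so $h=h_0$ works.

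**Step 3: the term $\epsilon_2$.** If $\epsilon_2\le\max(\epsilon_1,\epsilon_3)$, Steps 1 and 2 already give the order (4.1). So assume $h_2>\max(h_1,h_3)$, and take
$$
h=h_2,\qquad k_*=\lceil4\ell\rceil,\qquad M=\sqrt{k_*/(8\lambda)} .
$$
Here $\lambda\asymp Nh^{p+2\kappa}\gtrsim h_1^{-(2\beta-p/2)}$ grows polynomially in $N$, while $\ell\lesssim\log N$. Hence $M\to0$. By (A.1),
$$
Ak_*/M\asymp A\sqrt{\ell\lambda}\asymp\delta a^2/h^{\beta+2\kappa}\lesssim\delta . \tag{A.8}
$$
So Lemma A.6 applies for small $\delta$. Let $\varsigma^\pm$ be the positive and negative parts of its measure, and draw the cubes independently as follows.

- Under the null, every cube is a decoy. The law $\Pi_0$ of $x_Q$ is $\frac12\varsigma^+$ with the remaining mass at zero.
- Under the alternative, a cube is a signal with value $A$ or $-A$, each with probability $\frac14$. Decoy values have measure $\frac12\varsigma^-$, and the remaining mass is a decoy at zero. Call the resulting law $\Pi_1$.

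Under either prior, Lemma A.4(iii) and (A.8) bound the expectation of $\|\mathcal E\|_2^2$ by a multiple of
$$
h^{2\kappa}(A^2k_*/M+A^2)\lesssim\delta^2a^2 .
$$
By Markov's inequality, the configuration is admissible with probability $1-O(\delta^2)$. Under the null, $g=0$. Under the alternative, at least $D/4$ cubes are signals with probability tending to one, and then $\|g\|\gtrsim\delta\epsilon_2$.

The moments of $\Pi_0$ and $\Pi_1$ agree up to order $k_*$. For $k>k_*$, the $k$th moments differ by at most $2A^2k_*M^{k-2}$. Lemma A.5, $k!\ge(k/e)^k$ and $e/8<1/e$ give
$$
\mathrm{TV}^2\lesssim D\Big(\frac{A^2k_*}{M^2}\Big)^2\sum_{k>k_*}\frac{(k_*/8)^k}{k!}\lesssim D\lambda^2A^4e^{-k_*}\lesssim\delta^4\Big(\frac{h_2}{h_1}\Big)^{4\beta+4\kappa+p}e^{-4\ell}.
$$
By (A.2) and $h_2>h_1$, the power of $h_2/h_1$ is at most $(a/a_*)^4\le e^{4\ell}$. Thus $\mathrm{TV}\lesssim\delta^2$.

In every step, the two error probabilities sum to at least $1-O(\delta^2)-o(1)$. Choose $\delta$ small. ∎

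### A.3 Proof of Corollary 1

For $\kappa=0$ we have $\epsilon_1=\epsilon_0$ and $\epsilon_3\le\epsilon_4\le a$. If $a\le N^{-1/4}$, then $\epsilon_2\le\epsilon_0$. Otherwise $\epsilon_2\le a^{8\beta/(4\beta+p)}\le a$. So (4.1) has the stated order.

In the construction of Appendix A.9, $g$ vanishes outside signal cubes. On a signal cube, $\eta=0$ and $g$ is odd in the last local coordinate. Therefore $\mathbb E[g(S)F(X_2,\eta(S))]=0$ for every bounded $F$, and all laws in the lower bound satisfy the maintained CMR.

Finally, $\epsilon_2=O(\epsilon_0)$ exactly when $a=O(N^{-1/4})$. At $a=N^{-1/4}$, $\epsilon_4=O(\epsilon_0)$ exactly when $(2\beta+p)(4\beta+p)\ge8\beta(\beta+p)$, that is, when $\beta\le p/2$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** The plug-in test remains valid. For the second entry, take $\epsilon=\Gamma(\epsilon_1+\epsilon_3)$ and use $\mathcal T_h(0)$ at $h=h_-$ with the full moment (4.2). On retained cubes, Lemma A.1(i) and Cauchy–Schwarz give
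$$
h^pb_{Q,k}^2\lesssim h^{-4\kappa}\,\mathbb E\big[\mathcal E^4\,\mathbf 1\{Z\in Q^*\text{ or }\widehat Z\in Q^*\}\big].
$$
For $\kappa=1$, the discarded cubes have total volume $O(P(|\Delta|>h))=O(a^4/h^4)$. So (A.7) holds with $\zeta=a^2/h^{2\kappa}\le\epsilon/\Gamma$. Also (A.6) holds with $U=h^{p/2}\sigma_h^2\lesssim\epsilon^2/\Gamma^2$. Conclude as in Step 5 of Appendix A.1.

**Lower bound.** It suffices to treat $q=\infty$, and we use the construction of Appendix A.9. Signals have $\|\mathcal E\|_\infty\lesssim\kappa hA$, so Step 2 of Appendix A.2 is unchanged.

For $\epsilon_3$, take $h=h_3$. If $\kappa=0$, decoys have $\|\mathcal E\|_\infty\lesssim\sqrt A\le\sqrt\delta\,a$, and Step 1 is unchanged. If $\kappa=1$, compare $P_0$ with the following alternative. In every cube, units with $J=1$ move from $u$ to $u\pm\sqrt A\,\chi$, with a fair sign determined by the seed. Their density is
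$$
\tfrac12(j_{\sqrt A}+j_{-\sqrt A})=1+\tfrac A2\,\partial_u^2(\chi^2)+O(A^2)
$$
in every $C^k$ norm. Hence $g\in\mathcal H(\beta,L)$, $\|g\|\asymp\delta\epsilon_3$, and $\|\mathcal E\|_\infty\lesssim h\sqrt A\le\sqrt\delta\,a$. The mean displacement is zero, so the permutation argument of Appendix A.9 gives mixtures converging to $P_0^{\otimes N}$. ∎

### A.5 Proof of Proposition 1

Take $h\asymp\epsilon_{\rm pair}^{1/\beta}$ with $1/h$ an integer, and $A=\delta h^\beta$. Under the alternative, use independent signals $\pm A$ on all cubes.

Under the null, choose $D_0=\lceil DA^2/\delta\rceil$ cubes uniformly at random. Give them decoys with independent signs and magnitude $A\sqrt{D/D_0}\le\sqrt\delta$, and set the other values to zero. By Lemma A.4(iii), under either prior
$$
\|\mathcal E\|_2^2\lesssim h^{2\kappa}A\big(A/\sqrt\delta+h^{p/2}\big)\lesssim\delta a^2 .
$$
So all configurations are admissible for small $\delta$.

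Both priors have $\mathbb Ex_Q=0$ and $\mathbb E[x_Qx_{Q'}]=A^2\mathbf 1\{Q=Q'\}$. The density of $P_x^{\otimes2}$ is a quadratic polynomial in $x$, so the two mixtures coincide. Lemma A.4 with $N=2$ shows that the common expectation of $F$ is at most the supremum and at least the infimum in the proposition. ∎

### A.6 Proof of Lemma A.1

**Proof of (i).** Fix $S$ and let $F(v)=\varphi_{Q,k}(X,v)\,\mathbb E[\rho(W,v)\mid S]$, dropping $v$ from $\varphi_{Q,k}$ if $\kappa=0$. Let $\widehat d$ be the vector in braces in (4.2). Then
$$
h^pb_{Q,k}=\mathbb E\big[F(\widehat\eta)+\widehat d^{\,\top}(\eta-\widehat\eta)-F(\eta)\big].
$$
Assumption 1 gives $|\nabla^2F|\lesssim h^{-2\kappa}$ and $|\widehat d-\nabla F(\widehat\eta)|\lesssim h^{-\kappa}\mathcal E$. So the integrand is $O(h^{-2\kappa}\mathcal E^2)$. It vanishes unless $Z\in Q^*$ or $\widehat Z\in Q^*$.

**Proof of (ii).** Put $L_1=5^pL$. There are $O(N)$ cubes, and $Nh^p\ge N^c$. By Chernoff and union bounds, with probability tending to one,

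- every retained cube has $P(\widehat Z\in Q^*)\le8L_1h^p$;
- every discarded cube has $P(\widehat Z\in Q^*)>2L_1h^p$.

Since $\mathbb E\psi_{Q,k}^2\lesssim h^{-2p-2\kappa}P(\widehat Z\in Q^*)$, the second-moment bound holds for large $C_0$. If $\widehat Z\in Q^*$ and $|\widehat Z-Z|\le h$, then $Z$ lies in a fixed cube of side $5h$, an event of probability at most $L_1h^p$. The claims about discarded cubes follow.

**Proof of (iii).** The upper bounds follow from the bounded density, Cauchy–Schwarz and bounded overlap. For the lower bound, let $\sum_kc_ku^k$ be the Taylor polynomial of $g$ at $z_Q$. It approximates $g$ within $Ch^\beta$ on $Q^*\cap[0,1]^p$. Since $K\ge0$, $K=1$ on the unit cube, and the density is at least $1/L$ on $Q$,
$$
\sum_kc_k\gamma_{Q,k}\ge|c|^2/C-Ch^\beta|c| .
$$
Thus $\max_k|\gamma_{Q,k}|\ge|c|/C-Ch^\beta$. Combine this with $G_Q\le C|c|+Ch^\beta$. ∎

### A.7 Proof of Lemma A.2

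For integrable complex $f$, conditioning on $N'$ gives $\mathbb E\prod_{i\le N'}(1+f(W_i))=\exp(n\mathbb Ef)$. Let $\Xi$ be the product in $H(\omega)$ and let $t=\omega^2\sigma^2$. Then
$$
\mathbb E\Xi=e^{\mathrm i\omega x},\qquad\mathbb E\Xi^2=e^{2\mathrm i\omega x-t},\qquad\mathbb E|\Xi|^2=e^t .
$$
This gives the mean of $H(\omega)$, and
$$
\operatorname{Var}(\operatorname{Re}\Xi)=\cosh t-1+(1-e^{-t})\sin^2\omega x\le\tfrac12t^2e^t+t\,\omega^2q_\omega(x).
$$
Multiply by $4/\omega^4$. At $\omega=0$, direct calculation gives mean $x^2$ and variance $2\sigma^4+4\sigma^2x^2$. ∎

### A.8 Proof of Lemma A.3

For $t\in(0,1)$, let $\mathcal A_t=\{Q:\bar b_Q>th^\beta\}$. Go through $\mathcal A_t$ in order of decreasing side, keeping a cube when its enlargement is disjoint from those of the cubes already kept. Every $Q\in\mathcal A_t$ has an enlargement that meets that of a kept cube $Q'$ with side $h'\ge h$.

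For a given $Q'$ and $h$, there are $O((h'/h)^p)$ such cubes. Summing over dyadic $h\le h'$, their weights $h^{2\beta+p}$ total $O(h'^{\,2\beta+p})$. Membership in $\mathcal A_t$ gives
$$
h'^{\,2\beta+p}<h'^{\,\beta-2\kappa}\,\nu(Q'^*)/t .
$$
The kept enlargements are disjoint, so
$$
\sum_{Q\in\mathcal A_t}h^{2\beta+p}\lesssim\frac{a^2}{t}\max(h_-^{\beta-2\kappa},h_+^{\beta-2\kappa}).
$$
The sum in the lemma equals $\int_0^12t\sum_{Q\in\mathcal A_t}h^{2\beta+p}\,dt$, which proves the claim. ∎

### A.9 Proof of Lemma A.4

On each cube use local coordinates $(y,u)\in[-\frac12,\frac12]^{p-1}\times[-\frac12,\frac12]$. Fix a nonzero smooth $\chi(y,u)$ that is odd in $u$ and supported in $[-\frac18,\frac18]^p$.

**The case $\kappa=1$.** Let $S=(X,V^\circ,J,\Omega)$. Here $(X,V^\circ)$ is uniform on $[0,1]^p$, $J$ is a fair sign, $\Omega$ is uniform on $[0,1]$, and the three are independent. The pair $(J,\Omega)$ can be coded as one uniform coordinate. Take
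$$
\rho=J,\qquad\widehat\eta=V^\circ,\qquad\widehat m=J,\qquad\widehat r=0 .
$$
Given $S$, the components of $T$ are independent, take the values $\pm2$, and have mean $\eta(S)$. Let $P_0$ be the law with $\eta=\widehat\eta$. We change only the last coordinate of $\eta$, keeping $Z$ in the same cube as $\widehat Z$.

*Signal with value $x$.* A unit with $J=1$ moves from $u$ to $u+x\chi(y,u)$, and a unit with $J=-1$ stays. For small $x$ this map is a diffeomorphism in $u$. Its image density $j_x(y,u)$ is smooth in all arguments and equals one outside $[-\frac18,\frac18]^p$.

Differentiating $\int F(u+x\chi)\,du$ in $x$ for smooth $F$ shows that $\partial_xj_x=-\partial_u\chi$ and $\partial_x^2j_x=\partial_u^2(\chi^2)$ at $x=0$. On this cube the density of $Z$ is $(j_x+1)/2$, and
$$
g=\frac{j_x-1}{j_x+1}=-\frac x2\,\partial_u\chi+O(x^2)
$$
in every local $C^k$ norm. Also $|\Delta|\lesssim h|x|$. Rescaling gives the claims about signals in (i)–(iii).

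*Decoy with value $x$.* First make the signal move. Fix $y$ and put $d=j_x-1$. Then
$$
\int d\,du=0,\qquad\int u\,d\,du=x\int\chi\,du=0 .
$$
So the positive and negative parts $d^\pm$ have the same mass and the same first moment.

Select a unit now at $u'$ with probability $d^+(u')/j_x(u')$ if $J=1$, and with probability $d^-(u')$ if $J=-1$. Relocate a selected unit to a point $u''\in[-\frac12,\frac12]$ drawn from the density $1+12u'u''$. This density is positive because $|u'|\le\frac18$, and its mean is $u'$.

The final density in the group $J=\pm1$ is
$$
1-d^-(u'')+\int d^\pm(u')(1+12u'u'')\,du' .
$$
These two densities coincide and equal $1+O(|x|)$. Hence $g=0$ on the cube. Selection has probability $O(|x|)$, so the mean of $|\Delta|^2$ on the cube is $O(h^2|x|)$. The mean position given $(X,V^\circ,J)$ is the same as for the signal.

*Hiding the relocations.* Write the randomized index as a bounded measurable function $\Lambda(X,V^\circ,J,U)$ of a uniform seed $U$. Let $\pi$ permute $n_0$ equal subintervals of $[0,1]$ by translation, and set
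$$
\eta_\pi(S)=\Lambda(X,V^\circ,J,\pi(\Omega)).
$$
Because $\pi$ preserves Lebesgue measure, every $\eta_\pi$ has exactly the $g$, density of $Z$ and first-stage error computed above.

Fix $N$, draw $\pi$ uniformly, and let $n_0\to\infty$. At a total variation cost of at most $N^2/n_0$, we may treat the permuted subintervals of the $N$ observations as independent and uniform. The conditional law of $T$ is affine in the last coordinate of $\eta$. So the observations become i.i.d., with $\eta$ replaced by
$$
\frac1{n_0}\sum_{i=0}^{n_0-1}\Lambda\Big(X,V^\circ,J,\frac{i+\{n_0\Omega\}}{n_0}\Big),
$$
where braces denote the fractional part.

This converges in $L^1$ to $\int_0^1\Lambda(X,V^\circ,J,t)\,dt$. The convergence is clear for continuous $\Lambda$, and it extends to integrable $\Lambda$ because the averaging operator is an $L^1$ contraction.

For signals and decoys alike, the limit shifts the last coordinate of $\widehat\eta$ by $hx_Q\chi\mathbf 1\{J=1\}$. Writing $T_\bullet$ and $V^\circ_\bullet$ for last coordinates, this is (A.3) with
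$$
s=\frac{h\,\chi\,\mathbf 1\{J=1\}\,T_\bullet}{4+T_\bullet V^\circ_\bullet}.
$$

**The case $\kappa=0$.** Let $S=Z$ be uniform on $[0,1]^p$. Take $T$ scalar, setting any other components to zero. Let $(Y,R,T)\in\{\pm1\}^3$ have conditional probability function
$$
(1+Y\mu_Y+R\mu_R+T\eta)/8 .
$$
Take $\rho=Y-Rv$ and set all learners to zero. Then $g=\mu_Y-\mu_R\eta$ and $r=-\mu_R$.

On every cube set $\mu_Y=x_Q\chi$. On a signal cube set $\eta=\mu_R=0$. On a decoy cube set
$$
\eta=\xi\sqrt{|x_Q\chi|},\qquad\mu_R=\xi\,\operatorname{sgn}(x_Q\chi)\sqrt{|x_Q\chi|},
$$
where $\xi(S)=\pm1$ is arbitrary. Claims (i)–(iii) follow directly.

Draw $\xi$ as independent fair signs on a fine grid. As the mesh shrinks, the $N$ observations fall in distinct cells with probability tending to one. On that event the mixture agrees with $P_x^{\otimes N}$ for $s=Y\chi$. ∎

### A.10 Proof of Lemma A.5

Condition on the cube containing each $\widehat Z_i$. The law of this allocation does not depend on $x$, and the data from different cubes are then independent under either prior.

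In a cube with $N_Q$ observations, the null mixture has density at least $1/2$ relative to $P_0$. Products of $s(W_i)$ over distinct index sets are orthogonal under $P_0$. So the chi-square divergence in this cube is at most
$$
2\sum_{k\ge1}\binom{N_Q}k\tau^{2k}\Big(\int x^k\,d(\Pi_1-\Pi_0)\Big)^2 .
$$
Squared Hellinger distance is bounded by chi-square divergence, is subadditive over products, and bounds $\mathrm{TV}^2$. Sum over cubes and average over the allocation, using $\mathbb E\binom{N_Q}k\le(Nh^p)^k/k!$. ∎

### A.11 Proof of Lemma A.6

Let $I=\{x:M/(4k_*)\le|x|\le M\}$. For a polynomial $f$ of degree less than $k_*$, let $f_o$ be its odd part. Bernstein's inequality states that
$$
|f_o'(x)|\le k_*(M^2-x^2)^{-1/2}\sup_{[-M,M]}|f_o| .
$$
Since $f_o(0)=0$, it follows that
$$
|f_o(x)|\le\frac{2k_*|x|}M\sup_{[-M,M]}|f_o|\qquad(|x|\le M/2).
$$
The supremum is therefore attained on $I$, and by symmetry of $I$ it is at most $\sup_I|f|$.

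Hence the linear functional $f\mapsto Af_o(A)$ has norm at most $2A^2k_*/M$ on this subspace of $C(I)$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\vartheta$ on $I$ whose total variation obeys the same bound.

Put $d\varsigma=x^{-1}d\vartheta$. The total variation of $\varsigma$ is at most $8A^2k_*^2/M^2\le1/2$, and $\int|x|\,d|\varsigma|\le2A^2k_*/M$. Taking $f(x)=x^{k-1}$ gives the moment identities. ∎
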